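\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\hW}{\widehat W}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hD}{\widehat D}
\newcommand{\hE}{\widehat E}

\title{Statistical Certification of Robust Reinforcement Learning\\
Without Ground Truth, and Its Exact Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether reinforcement learning has converged requires the distance to
an optimal action-value function that is unknown. We show that this distance can
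be certified tightly on a single task from observed Bellman residuals, with no
solved calibration tasks and no assumption on action gaps or on uniqueness of the
optimal policy. The certificate reruns the algorithm with injected noise and
records how far the reruns move. It rests on a finite-sample, dimension-free
theorem: the Gaussian bootstrap with \emph{tripled} variance bounds the error of
every family of convex functionals simultaneously, and no smaller factor does.
For warm-started online robust Q-learning, we obtain a trajectory-wise error bound
whose leading term is controlled by the true error of a run on one ninth of the
data. For the solution of the empirical robust Bellman equation, we determine the
exact price of certification. With discount $\gamma$ and contamination level $R$,
at high confidence and after a lower-order burn-in, one stopping rule uses at most
$(2+\frac{\gamma R}{1-\gamma})^2+o(1)$ times the samples of an oracle that knows
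the environment, on every environment. No valid rule has a smaller constant.
Without contamination, the price is $4$.
\end{abstract}

\section{Introduction}
Convergence guarantees in robust reinforcement learning (RL)~\cite{WZ} are usually
far larger than the errors seen in practice, so they say little about when to
stop. Banerjee and Tsukamoto~\cite{BT} asked for bounds that are not conservative
and that can be computed from Bellman residuals. They warm-start robust Q-learning
with a transformer and calibrate its error trajectory by conformal
prediction~\cite{VGS}. Their scores, however, require the optimal action-value
function $Q^\star$, or the true dynamics, of every calibration task. Their
coverage is an average over tasks, and tightness is supported only by simulation.

A single task can supply its own calibration data. We add artificial noise to its
observations, run the algorithm again, and let the original run play the part of
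the truth. This is a bootstrap, and in its usual form it fails: when actions are
nearly tied, the error is dominated by maximization bias, most of which the
bootstrap can miss. We show that convexity of the Bellman operator repairs this
failure once the injected variance is tripled. Our contributions are as follows.
\begin{enumerate}
\item We prove that the tripled-variance bootstrap gives two-sided simultaneous
error bounds for arbitrary convex functions of a Gaussian vector, with no
dependence on the dimension or on the number of functions
(Theorem~\ref{thm:boot}).
\item We derive a computable trajectory-wise bound for online robust Q-learning
from any warm start, and we prove that it tracks the true error
(Theorem~\ref{thm:online}).
\item We give a stopping rule whose sample size is within a factor
$(2+\frac{\gamma R}{1-\gamma})^2+o(1)$ of an oracle's on every Markov decision
process (MDP), and we prove that this factor is optimal
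(Theorems~\ref{thm:stop} and~\ref{thm:lower}).
\end{enumerate}

\subsubsection*{Related work}
Stopping rules that are valid on all MDPs typically propagate a confidence
interval for each state--action pair through the Bellman
equation~\cite{EMM,ZKB}. This can waste a factor of the squared horizon
(Sec.~\ref{sec:examples}). The closest work on tight stopping is by Khamaru, Xia,
Wainwright, and Jordan~\cite{KXWJ2}. Their rule wraps an instance-optimal base
algorithm, whose guarantee is proved under a gap or a Lipschitz condition on the
optimal policies~\cite{KXWJ1}. More recently, anytime-valid envelopes for
Q-learning were derived from contraction recursions in~\cite{BR}, and asymptotic
consistency of a model-based bootstrap was proved in~\cite{SBK}. Conformal
stopping rules calibrated across problem instances appear in~\cite{BT,CS}. To our
knowledge, no earlier rule is known to be within a constant factor of the oracle
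uniformly over action gaps.

On the statistical side, the bootstrap is inconsistent where a functional is not
differentiable~\cite{FS}. Convexity is known to give uniformly valid one-sided
inference asymptotically~\cite{HL}. Finite-sample results in high dimension cover
smooth functionals~\cite{LL} and norms of the estimation error of a
mean~\cite{ABR}. One step of our proof is the factor-two bound for Monte Carlo
tests without joint exchangeability, due to Barber and Ramdas~\cite{BaRa}; see
also~\cite{CFMP}. What is new in Theorem~\ref{thm:boot} is the use of convexity to
turn an unobservable exchangeable pair into an observable bound, and a planar
inequality that handles the opposite side. We also borrow the leave-one-out idea
of~\cite{AKY} and the truncated second moment method of sparse
detection~\cite{IS}.

\section{Preliminaries}
Throughout, $\|\cdot\|$ is the maximum norm, inequalities between vectors are
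entrywise, and $C$ is a universal constant that may change from line to line.

\subsection{Robust MDPs with $R$-Contamination}
Let $\mathcal S$ and $\mathcal A$ be finite, and let
$Z=|\mathcal S||\mathcal A|$. Each observation at a pair $z=(s,a)$ is an
independent draw $(r,s')$ from an unknown law, with reward $r\in[0,1]$ of mean
$\bar r(z)$ and next state $s'\sim P(\cdot|z)$. For a table
$W\in\mathbb R^{\mathcal S\times\mathcal A}$, write $V_W(s)=\max_aW(s,a)$. Under
$R$-contamination, an adversary chooses the next state with probability $R$, and
the optimal robust action-value function solves~\cite{WZ}
\begin{equation}\label{eq:robust}
Q^\star=\bar r+\gamma(1-R)PV_{Q^\star}+\gamma R\min_sV_{Q^\star}(s).
\end{equation}
Table~\ref{tab:notation} defines the quantities derived from this model.

\begin{table}[h]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\hline
Quantity & Definition\\
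\hline
$\beta,\ H,\ \kappa$ & $\gamma(1-R)$,\quad $1/(1-\beta)$,\quad $\gamma R/(1-\gamma)$\\
$W^\star$ & The solution of $W^\star=\bar r+\beta PV_{W^\star}$\\
$\cR(W)$ & $W+\kappa\,(\min_sV_W(s))\,\mathbf 1$\\
$\xi$ & The Bellman residual $r+\beta V_{W^\star}(s')-W^\star(z)$ of an observation at $z$\\
$\sigma_z$ & The standard deviation of $\xi$; products such as $\sigma g$ are entrywise\\
$v_e$ & $V_{W^\star+e}-V_{W^\star}$, for a table $e$\\
\hline
\end{tabular}
\end{table}

The residual $\xi$ has mean zero and $|\xi|\le H$. The map $e\mapsto v_e$ is
convex, nondecreasing, and $1$-Lipschitz, with $v_0=0$. It is known that
contamination amounts to a change of discount~\cite[Prop.~F.1]{WHP}. We use this
fact in the following form.

\begin{lemma}[Reduction]\label{lem:reduce}
We have $Q^\star=\cR(W^\star)$. The map $\cR$ is a bijection, and
\[
\tfrac12\|W-W'\|\le\|\cR(W)-\cR(W')\|\le(1+\kappa)\|W-W'\|.
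\]
\end{lemma}
\begin{proof}
The identity $\beta\kappa+\gamma R(1+\kappa)=\kappa$ shows that $\cR(W^\star)$
solves~\eqref{eq:robust}. The upper bound is immediate. Since
$\min V_{\cR(W)}=(1+\kappa)\min V_W$, the inverse of $\cR$ is
$Q\mapsto Q-\frac{\kappa}{1+\kappa}(\min V_Q)\mathbf 1$, which is $2$-Lipschitz.
\end{proof}

\subsection{Robust Q-Learning}
At time $t=1,\dots,T$, a pair $z_t$ is chosen from the past by any rule, for
example along one trajectory, and $(r_t,s'_t)$ is observed. We run robust
Q-learning in reduced form:
\begin{equation}\label{eq:ql}
W_t(z_t)=W_{t-1}(z_t)+\alpha\big[r_t+\beta V_{W_{t-1}}(s'_t)-W_{t-1}(z_t)\big],
\qquad Q_t=\cR(W_t),
\end{equation}
with the other entries of $W_t$ unchanged. This differs from~\cite{WZ} in adding
the adversary's common offset at the output. Any fixed prediction $Q_0$, such as
the transformer output of~\cite{BT}, is used by setting $W_0=\cR^{-1}(Q_0)$.

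\subsection{Gaussian Comparison}
\begin{lemma}[Strong Approximation~\cite{Sak}]\label{lem:kmt}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with mean zero, standard deviation $\sigma$, and
$|Y_j|\le b$. On an enlarged probability space there are i.i.d.\ standard
Gaussians $G_j$ such that, for each $u\in(0,1)$, with probability at least $1-u$,
\[
\max_{k\le n}\Big|\sum_{j\le k}(Y_j-\sigma G_j)\Big|\le Cb\log(2n/u).
\]
\end{lemma}

\begin{lemma}[Dilation~\cite{LS}]\label{lem:dilate}
Let $G$ be a standard Gaussian vector and $\Phi$ the standard normal distribution
function. If $\cK$ is closed and convex and $\PP(G\in\cK)\ge\Phi(x)$ with $x>0$,
then $\cK$ contains the centered Euclidean ball of radius $x$, and
$\PP(G\notin\chi\cK)\le\exp(-\chi^2x^2/2)$ for all $\chi\ge1$.
\end{lemma}
\begin{proof}
If $\cK$ missed a point of the ball, it would lie in a half-space of measure less
than $\Phi(x)$. Hence $\chi\cK=\cK+(\chi-1)\cK$ contains the
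$(\chi-1)x$-neighborhood of $\cK$. By Gaussian isoperimetry, this neighborhood has
measure at least $\Phi(\chi x)$.
\end{proof}

We also record three consequences of convexity for a function $f$ with $f(0)=0$
and $a\in[0,1]$:
\begin{equation}\label{eq:cvx}
f(ag)\le af(g),\qquad -f(g)\le f(-g),\qquad
|f(g+h)-f(g)|\le\max_\pm f(g\pm h)-f(g).
\end{equation}

\section{Methods}
\subsection{Conformal Calibration Without Ground Truth}
In the next theorem, $f(0)$ is the unknown truth and $f(G)$ is its estimate from
noisy data. The vector $f(G+cG_i)$ is the estimate recomputed after adding
artificial noise. Thus the scores $D_i$ are observable, while the error $E$ is
not. Any mean, covariance, or positive weighting of the coordinates can be
absorbed into $f$.

\begin{theorem}[Tripled-Variance Bootstrap]\label{thm:boot}
Let $f=(f_j)_{j\in\mathcal J}$ be a finite family of real convex functions on
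$\mathbb R^p$, and let $G,G_1,\dots,G_m$ be independent standard Gaussian vectors.
For $\lambda\ge2$ and $c=\sqrt{\lambda^2-1}$, define
\[
E=\|f(G)-f(0)\|,\qquad D_i=\|f(G+cG_i)-f(G)\|,
\]
and let $D_{[k]}$ be the $k$-th largest of $D_1,\dots,D_m$.
\begin{enumerate}
\item[(a)] If $\lambda=2$, so that $c^2=3$, then
$\PP(E>D_{[k]})\le 6k/(m+1)$ for every $k\le m$.
\item[(b)] For every $\lambda\ge2$, we have
$\PP\big((\lambda-1)E>D_{[1]}\big)\le(2+|\mathcal J|)/(m+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $f(0)=0$. Put $E^\pm(g)=\max_j(\pm f_j(g))$, so that
$E=\max_\pm E^\pm(G)$. Put also
\[
D(g,h)=\|f(g+ch)-f(g)\|,\qquad
\pi^\pm(g)=\PP\big(D(g,G_1)\ge(\lambda-1)E^\pm(g)\big).
\]

\emph{Step 1: overestimation.} We show that $\PP(\pi^+(G)\le u)\le2u$. Let
$\widetilde G=(G+cG_1)/\lambda$. Suppose that $E^+(\widetilde G)\ge E^+(G)$, and
let $j$ attain $E^+(\widetilde G)$. By convexity,
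\[
f_j(G+cG_1)=f_j(\lambda\widetilde G)\ge\lambda f_j(\widetilde G)\ge\lambda E^+(G).
\]
Since $f_j(G)\le E^+(G)$, this gives $D(G,G_1)\ge(\lambda-1)E^+(G)$.

The vectors $G$ and $\widetilde G$ are standard Gaussian with correlation
$1/\lambda$. They therefore have the joint law of
$\lambda^{-1/2}Y_0+(1-1/\lambda)^{1/2}Y_i$, $i=1,2$, for independent standard
Gaussian $Y_0,Y_1,Y_2$. These two vectors are i.i.d.\ given $Y_0$. For
$\cB=\{\pi^+\le u\}$, Jensen's inequality and exchangeability now give
\[
\PP(G\in\cB)^2\le\PP(G\in\cB,\widetilde G\in\cB)
\le2\,\PP\big(G\in\cB,\ E^+(\widetilde G)\ge E^+(G)\big)\le2u\,\PP(G\in\cB).
\]

\emph{Step 2: underestimation when $\lambda=2$.} We claim that for all $g,h$,
\begin{equation}\label{eq:planar}
E^-(g)\le D^\circ:=\max\{D(g,h),\,D(g,-h),\,D(h,-g)\}.
\end{equation}
Fix $j$, and let $\varphi(a,b)=f_j(ag+bh)$ and $\varphi_0=\varphi(1,0)$.
Convexity on the line $a=1$ gives $\varphi(1,b)\le\varphi_0+|b|D^\circ/c$ for
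$|b|\le c$. On the line $b=1$, the chord over $[-c,0]$ has slope at least
$-D^\circ/c$, and hence so does the chord over $[0,1]$. Therefore
\[
\varphi(-c,1)\le\varphi(1,1)+(1+1/c)D^\circ\le\varphi_0+(1+2/c)D^\circ,
\qquad\varphi(1,-1/c)\le\varphi_0+D^\circ/c^2.
\]
The origin equals $\frac1{1+c}(-c,1)+\frac c{1+c}(1,-1/c)$. As $c^2=3$,
\[
0=\varphi(0,0)\le\varphi_0+\frac{c+3}{c+c^2}\,D^\circ=f_j(g)+D^\circ,
\]
which proves~\eqref{eq:planar}.

Let $G'$ be an independent copy of $G$. Apply~\eqref{eq:planar} with $g$ equal to
whichever of $G,G'$ has the larger $E^-$, and $h$ the other. It follows that one
of the four events
\[
\{D(G,\pm G')\ge E^-(G)\},\qquad\{D(G',\pm G)\ge E^-(G')\}
\]
always occurs. For $\cB=\{\pi^-\le u\}$, intersecting with $\{G,G'\in\cB\}$ gives
$\PP(G\in\cB)^2\le4u\,\PP(G\in\cB)$. Thus $\PP(\pi^-(G)\le u)\le4u$.

\emph{Step 3: ranks.} Given $G$, the number of $i$ with
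$D_i\ge(\lambda-1)E^\pm(G)$ is binomial with parameters $m$ and $\pi^\pm(G)$. It
is less than $k$ with probability $\PP(\pi^\pm(G)<U_{(k)})$, where $U_{(k)}$ is
the $k$-th smallest of $m$ independent uniform variables. Since
$\EE U_{(k)}=k/(m+1)$, Steps 1 and 2 prove (a), and Step 1 accounts for the term
$2/(m+1)$ in (b).

To finish (b), let $\nabla_j$ be a subgradient of $f_j$ at $0$. The variables
$-\langle\nabla_j,G\rangle$ and $\langle\nabla_j,G_i\rangle$, $i\le m$, are
exchangeable. So, outside probability $1/(m+1)$, some $i$ satisfies
$f_j(G+G_i)\ge\langle\nabla_j,G+G_i\rangle\ge0$. For this $i$, convexity gives
$D_i\ge c\,(f_j(G+G_i)-f_j(G))\ge-cf_j(G)$. Now use $c\ge\lambda-1$ and sum over
$j$.
\end{proof}

Part (a) contains no union bound. The index $j$ may therefore range over all
state--action pairs and all iterations of an algorithm, which is how we use it
next.

\subsection{Trajectory-Wise Certification of Warm-Started Robust Q-Learning}
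Fix a window $[t_0,T]$ and $\delta\in(0,1/7]$. Let $N_z(t)$ count the visits to
$z$ up to time $t$.

\begin{assumption}\label{ass:visits}
There are a deterministic positive probability vector $\mu$ and a number $d\ge1$
such that, with probability at least $1-\delta^2/2$, we have
$|N_z(t)-\mu_zt|\le d\,\mu_{\min}/\mu_{\max}$ for all $z$ and $t\le T$.
\end{assumption}

The vector $\mu$ need not be known, and $d$ enters only a remainder term. Cyclic
sweeps have $d=1$. One trajectory of an ergodic behavior policy has
$d\le C(\mu_{\max}/\mu_{\min})\sqrt{t_{\rm mix}T\log(2ZT/\delta)}$, by the
bounded-differences inequality for Markov chains~\cite{Pau}.

The certificate is computed from the recorded observations in three steps.
\begin{enumerate}
\item Run~\eqref{eq:ql} with zero rewards from $U_0=\mathbf 1$, obtaining tables
$U_t$. Let $\Gamma=\|U_{t_0}\|$. Continue only if $\Gamma\le1/8$. For
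$\alpha\le1/2$ this forces $N_z(t_0)>1/\alpha$, since
$U_t(z)\ge(1-\alpha)^{N_z(t)}$.
\item Let $\hat\sigma_z$ be the root mean square of the residuals
$r+\beta V_{W_T}(s')-W_T(z)$ over the first $\lceil1/\alpha\rceil$ observations
at $z$.
\item For $i\le m=\lceil1/\delta\rceil$, rerun~\eqref{eq:ql} from $W_0$, adding
independent $\mathcal N(0,3\hat\sigma_{z_t}^2)$ noise to each $r_t$. Call the
result $W^i_t$. Define the trajectory-wise scores and their maximum by
\[
\hD_i=\max_{t_0\le t\le T}\|W^i_t-W_t\|,\qquad q=\max_i\hD_i.
\]
\end{enumerate}
To measure tightness, consider a \emph{thinned run} $W^\flat_t$. It starts at
$W^\star$ itself, keeps each observation independently with probability $1/9$,
and uses step size $9\alpha$. Let $q^\star$ be the $(1-\delta^2)$-quantile of its
true error $\max_{t_0\le t\le T}\|W^\flat_t-W^\star\|$.

\begin{theorem}[Self-Certified Convergence]\label{thm:online}
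There is a universal $C_1$ with the following property. Let
$\ell=\log(2ZT/\delta)$, $\alpha\le1/(C_1H^2\ell)$,
$\rho=C_1H^3\alpha\ell\sqrt d$, and $\Delta_0=\|W_0-W^\star\|$. Under
Assumption~\ref{ass:visits}, for every MDP and every warm start, each of the
following holds with probability at least $1-7\delta$.
\begin{enumerate}
\item[(a)] If $\Gamma\le1/8$, then for all $t\in[t_0,T]$,
\begin{equation}\label{eq:cert}
\|Q_t-Q^\star\|\le\frac{1+\kappa}{1-4\Gamma}
\Big(\underbrace{4\Gamma\|W_t-W_0\|}_{\text{warm start}}
+\underbrace{q}_{\text{noise and bias}}+\ \rho\Big).
\end{equation}
\item[(b)] If $\Gamma\le1/8$, then $q\le q^\star+3\Gamma\Delta_0+\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Draw $T$ observations $(r^z_k,s^z_k)$ in advance for each $z$, and let the $k$-th
visit to $z$ read the $k$-th of them. Write $\xi^z_k$ for its residual. Index the
injected noise in the same way, as $\sqrt3\hat\sigma G_i$ with standard Gaussian
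arrays $G_i$. We use polynomially many concentration bounds in $ZT/\delta$. Their
constants are chosen so that all of them, and Assumption~\ref{ass:visits}, hold
outside one event of probability $\delta^2$.

\emph{Step 1: a convex Gaussian model.} For arrays $x=(x^z_k)_{z,\,k\le T}$, with
$x^z_0=0$, define
\[
(\sL x)^z_k=\sum_{j=1}^k\alpha(1-\alpha)^{k-j}x^z_j.
\]
The weights are nonnegative, their sum is at most $1$, and their squares sum to at
most $\alpha$. Summation by parts gives
\begin{equation}\label{eq:abel}
\|\sL x\|\le2\alpha\max_{z,k}\Big|\sum_{j\le k}x^z_j\Big|.
\end{equation}
An array can be read as a table along the actual or the average visit counts:
\[
x[t](z)=x^z_{N_z(t)},\qquad
x\langle t\rangle(z)=x^z_{\min\{T,\lfloor\mu_zt\rfloor\}}.
\]
Let $(\Psi x)^z_k=\beta\,(Pv_{x\langle k/\mu_z\rangle})(z)$. This map is
deterministic, convex, nondecreasing, and $\beta$-Lipschitz. For each array $g$,
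the equation
\begin{equation}\label{eq:model}
X=\sL(\Psi X+\sigma g)
\end{equation}
therefore has a unique solution $X(g)$, and $\|X(g)\|\le H\|\sL(\sigma g)\|$.
Every fixed-point iterate started at $0$ is entrywise convex in $g$, so $X(g)$ is
too. Hence $f(g)=(X(g)\langle t\rangle)_{t_0\le t\le T}$ is a deterministic family
of convex functions with $f(0)=0$.

\emph{Step 2: idealized runs.} Consider runs on the recorded observations that
start at $W^\star$. Their errors, indexed by visits, satisfy
\begin{equation}\label{eq:ghost}
e^z_k=e^z_{k-1}+\alpha w^z_k\big(\xi^z_k+\beta v_{e[t-1]}(s^z_k)-e^z_{k-1}\big)
+\alpha h^z_k,\qquad k\le N_z(T),
\end{equation}
where $t$ is the time of the $k$-th visit to $z$. We treat three cases:
\begin{enumerate}
\item[(i)] $w=1$, $h=0$, and $g=G$;
\item[(ii)] $w=1$, $h=\sqrt3\sigma G_i$, and $g=G+\sqrt3G_i$;
\item[(iii)] $w^z_k\in\{0,9\}$ i.i.d.\ with mean one, $h=0$, and $g=3G^\flat$.
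\end{enumerate}
Case (iii) is the thinned run, and $w\xi$ has standard deviation $3\sigma$. The
standard Gaussian arrays $G$ and $G^\flat$ come from Lemma~\ref{lem:kmt}, applied
separately for each $z$ to $\xi$ and to $w\xi$. In particular, $G$ is independent
of $G_1,\dots,G_m$. By~\eqref{eq:abel}, in all three cases
\begin{equation}\label{eq:couple}
\|\sL(w\xi+h-\sigma g)\|\le CH\alpha\ell.
\end{equation}
We claim that in all three cases
\begin{equation}\label{eq:close}
\max_{t\le T}\|e[t]-X(g)\langle t\rangle\|\le\rho/10.
\end{equation}

We start with a crude bound. When $w=1$, unrolling~\eqref{eq:ghost} gives
$\|e\|\le\beta\|e\|+\|\sL(\xi+h)\|$. Hoeffding's inequality and Gaussian tails then
give $\|e\|\le b:=CH^2\sqrt{\alpha\ell}$. In case (iii), the same argument applies
to the retained observations with step $9\alpha$. Likewise $\|X\|\le b$, where
$X=X(g)$.

Next, rewrite~\eqref{eq:ghost} as
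\begin{equation}\label{eq:ghost2}
e^z_k=(1-\alpha)e^z_{k-1}
+\alpha\big(\beta(Pv_{e[t-1]})(z)+w^z_k\xi^z_k+h^z_k+\zeta^z_k\big),
\end{equation}
where
\[
\zeta^z_k=w^z_k\big(\beta v_{e[t-1]}(s^z_k)-e^z_{k-1}\big)
-\big(\beta(Pv_{e[t-1]})(z)-e^z_{k-1}\big).
\]
Set $\zeta^z_k=0$ for $k>N_z(T)$. Use the filtration generated by the arrays $G_i$
and the history of the run, stopped at the visits to $z$. (It does not include $G$
or $G^\flat$.) The $\zeta^z_k$ are martingale differences in this filtration, and
$|\zeta^z_k|\le20\|e[t-1]\|$. Azuma's inequality for
$\zeta^z_k\mathbf 1\{\|e[t-1]\|\le b\}$, together with the crude bound, gives
$\|\sL\zeta\|\le Cb\sqrt{\alpha\ell}\le CH^2\alpha\ell$.

It remains to compare actual and average visit counts. By~\eqref{eq:model},
$X^z_k-X^z_{k-1}=\alpha((\Psi X)^z_k-X^z_{k-1}+\sigma_zg^z_k)$. So, whenever
$|k-k'|\le4d$,
\[
|X^z_k-X^z_{k'}|\le\min\{2b,\ 8\alpha db+CH\alpha\sqrt{d\ell}\}
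\le b':=CH^2\alpha\sqrt{d\ell}.
\]
If the $k$-th visit to $z$ occurs at time $t$, Assumption~\ref{ass:visits} gives
$|N_y(t-1)-\lfloor\mu_yk/\mu_z\rfloor|\le2d+2\le4d$ for every pair $y$. Hence
$\|X[t-1]-X\langle k/\mu_z\rangle\|\le b'$. Similarly,
$\|X[t]-X\langle t\rangle\|\le b'$ for all $t\le T$. Now
subtract~\eqref{eq:model} from the unrolled form of~\eqref{eq:ghost2}, on the
indices $k\le N_z(T)$. With~\eqref{eq:couple}, we get
\[
\|e-X\|\le\beta\|e-X\|+b'+CH^2\alpha\ell.
\]
This proves~\eqref{eq:close} for large $C_1$.

\emph{Step 3: actual runs.} Suppose that $\Gamma\le1/8$. By induction, two runs
with the same observations and injected noise, started at $W_0$ and at $W^\star$,
differ entrywise by at most $\Delta_0U_t$. Since $\|U_t\|$ is nonincreasing, they
differ by at most $\Gamma\Delta_0$ for $t\ge t_0$.

Each residual used in $\hat\sigma_z$ is within
$2\|W_T-W^\star\|\le2(b+\Gamma\Delta_0)$ of the corresponding $\xi^z_k$. By
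Bernstein's inequality for $\xi^2$, the root mean square of $n$ copies of $\xi$ is
within $CH\sqrt{\ell/n}$ of $\sigma_z$. Thus
$\|\hat\sigma-\sigma\|\le C(b+\Gamma\Delta_0)$. Unrolling the recursion as before,
replacing $\hat\sigma$ by $\sigma$ moves the $i$-th rerun by at most
\[
\sqrt3H\|\hat\sigma-\sigma\|\,\|\sL G_i\|
\le CH\sqrt{\alpha\ell}\,(b+\Gamma\Delta_0)\le\Gamma\Delta_0+\rho/10.
\]
Let $E$ and $D_i$ be as in Theorem~\ref{thm:boot}, for $f$ and $\lambda=2$. We have
shown that
\begin{equation}\label{eq:transfer}
\max_{t_0\le t\le T}\|W_t-W^\star\|\le E+\Gamma\Delta_0+\rho/10,\qquad
|\hD_i-D_i|\le3\Gamma\Delta_0+3\rho/10.
\end{equation}

\emph{Step 4: conclusion.} By Theorem~\ref{thm:boot}(a), $E\le\max_iD_i$ outside
probability $6\delta$. Then~\eqref{eq:transfer} gives
$\|W_t-W^\star\|\le q+4\Gamma\Delta_0+\rho$ on the window. Substitute
$\Delta_0\le\|W_t-W_0\|+\|W_t-W^\star\|$, rearrange, and apply
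Lemma~\ref{lem:reduce}. This proves (a).

For (b), let $\bar q=q^\star+\rho/10$. Case (iii) of~\eqref{eq:close} shows that
$\PP(\|f(3Y)\|>\bar q)\le2\delta^2$ for any standard Gaussian array $Y$. Apply this
to the $2m+1$ arrays $-G$ and $(G\pm\sqrt3G_i)/2$. Outside probability
$(2m+1)2\delta^2\le5\delta$, the inequalities~\eqref{eq:cvx} give
$f(G\pm\sqrt3G_i)\le2\bar q/3$ and $-f(G)\le\bar q/3$, and then $D_i\le\bar q$ for
all $i$. Now use~\eqref{eq:transfer}.
\end{proof}

The bound~\eqref{eq:cert} has the shape sought in~\cite{BT}, a contracting term
plus a calibrated steady-state term, but both are now measured on the task at
hand. The stochastic error of Q-learning scales as $\alpha^{1/2}$. In comparison,
the remainder $\rho$ is $\widetilde O(\alpha)$ for sweeps and
$\widetilde O(\alpha^{3/4})$ for one trajectory of length
$\widetilde O(1/\alpha)$, uniformly over action gaps.

\subsection{A Stopping Rule That Competes with the Oracle}\label{sec:stop}
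We now determine how many extra samples it costs not to know the error. Given $n$
observations of each pair, let $\hW_n$ solve
$\hW_n=\hat r+\beta\widehat PV_{\hW_n}$, where $\hat r$ and $\widehat P$ are the
empirical means. Then $\hQ_n=\cR(\hW_n)$ solves the empirical version
of~\eqref{eq:robust}. A possibly randomized stopping time $\tau$ is
\emph{$(\epsilon,\delta)$-valid} if $\PP(\|\hQ_\tau-Q^\star\|>\epsilon)\le\delta$
on every MDP with the given $\mathcal S,\mathcal A,\gamma,R$.

Fix $\epsilon\in(0,1]$, $\delta\in(0,1/10]$, and a slack $\eta\in(0,1/20]$. For a
large universal $C_0$, we now set
\[
\epsilon_0=\frac{\epsilon}{1+\kappa},\quad
\ell=\log\frac{2ZH}{\eta\epsilon_0\delta},\quad
n_0=\Big\lceil\frac{C_0(1+\kappa)^2H^2\ell}{\eta^2\epsilon}\Big\rceil,\quad
J=\Big\lceil\frac{\log(2H^2/\epsilon)}{\log(1+\eta)}\Big\rceil,
\]
and $n_j=\lceil(1+\eta)^jn_0\rceil$ for $j\le J$. The burn-in $n_0$ is of order
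$1/\epsilon$ rather than $1/\epsilon^2$, is logarithmic in $Z$, and involves no
gap. An oracle that knows the MDP stops at
\[
n^\star=\min\{n\ge n_0:\ \PP(\|\hQ_n-Q^\star\|>\epsilon)\le\delta\}.
\]

Our rule has parameters $(\lambda,m)$, and $c=\sqrt{\lambda^2-1}$. At
$n=n_0,\dots,n_{J-1}$, let $\hat\sigma_z$ be the root mean square of the residuals
$r+\beta V_{\hW_n}(s')-\hW_n(z)$ at $z$. For $i\le m$, let $\hW^i_n$ solve the
empirical equation with rewards $\hat r+c\hat\sigma G_i/\sqrt n$, where $G_i$ is a
fresh standard Gaussian table. Put $\hD_i=\|\hW^i_n-\hW_n\|$. Stop as soon as
\begin{equation}\label{eq:rule}
\max_i\hD_i\le(1-5\eta)(\lambda-1)\epsilon_0,
\end{equation}
and stop at $n_J$ in any case. We use two versions:
\[
\text{Rule A: }\ \lambda=2+\kappa,\ m=\lceil4J(2+Z)/\delta\rceil;\qquad
\text{Rule B: }\ \lambda=2,\ m=\lceil24J/\delta\rceil.
\]

For the analysis, let $F(u)$ be the table solving $F=u+\beta Pv_F$. By fixed-point
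iteration, $F$ is entrywise convex, nondecreasing, and $H$-Lipschitz, with
$F(0)=0$. Put $f^n(g)=F(\sigma g/\sqrt n)$ and $\hE=\|\hW_n-W^\star\|$.

\begin{lemma}[Gap-Free Gaussian Approximation]\label{lem:approx}
Fix either rule and $n\in[n_0,n_J]$. There is a standard Gaussian table $G$,
independent of $G_1,\dots,G_m$, such that with probability at least
$1-\delta/(4J)$, for all $i$,
\[
\|\hW_n-W^\star-f^n(G)\|\le\frac{\eta}{1+\kappa}(\hE+\epsilon_0),\qquad
|\hD_i-D_i|\le\eta(\hD_i+\hE+\epsilon_0),
\]
where $D_i=\|f^n(G+cG_i)-f^n(G)\|$.
\end{lemma}
\begin{proof}
All union bounds below cost a factor $C\ell$ in the exponent, where $C$ grows at
most logarithmically in $C_0$. Let $a=H\sqrt{\ell/n}$, and let $\bar\xi$ be the
table of averaged residuals. Lemma~\ref{lem:kmt} gives $G$ with
$\|\bar\xi-\sigma G/\sqrt n\|\le CH\ell/n$.

Fix a table $h$ with $\|h\|\le H$, and let $W^\star+e$ solve the empirical equation
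with rewards $\hat r+h$. Then $e=\bar\xi+h+\beta\widehat Pv_e$. Hence
$\|e\|\le2H^2$ and
\begin{equation}\label{eq:fixed}
e=F\big(\bar\xi+h+\beta(\widehat P-P)v_e\big).
\end{equation}
Fix a pair $z$. For real $y$, let $e^y$ satisfy the same equations as $e$ at all
other pairs, with $e^y(z)=y$. This table is independent of the observations at
$z$, is $1$-Lipschitz in $y$, and equals $e$ when $y=e(z)$. Apply Hoeffding's
inequality to $((\widehat P-P)v_{e^y})(z)$ for $y$ in a $1/n$-net of
$[-2H^2,2H^2]$, and for all $z$. This gives
$\|(\widehat P-P)v_e\|\le C\sqrt{\ell/n}\,\|e\|+C/n$. By~\eqref{eq:fixed},
\[
\|e-F(\sigma G/\sqrt n+h)\|\le Ca(\|e\|+a).
\]
Use this with $h=0$, and, conditionally on $G_i$, with $h=c\sigma G_i/\sqrt n$. The
latter has norm at most $H$ when $\|G_i\|\le C\sqrt\ell$.

As in Step 3 of the previous proof,
$\|\hat\sigma-\sigma\|\le Ca+2\hE$. Replacing $\sigma$ by $\hat\sigma$ therefore
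moves the $i$-th solution by at most $Cca(\hE+a)$. Since $Cca\le1$, we obtain
\[
\|\hW_n-W^\star-f^n(G)\|\le Ca(\hE+a),\qquad
|\hD_i-D_i|\le Cca(\hD_i+\hE+a).
\]
Finally, use $c\le2(1+\kappa)$ and
$a\le\eta\sqrt\epsilon/((1+\kappa)\sqrt{C_0})$, and take $C_0$ large.
\end{proof}

\begin{theorem}[Price of Certification]\label{thm:stop}
Rules A and B are $(\epsilon,\delta)$-valid. On every MDP, each of the following
holds with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] If $\log(1/\delta)\ge K\log(ZJ)$, where $K$ depends only on $\kappa$ and
$\eta$, then Rule A satisfies
\[
\tau\le(1+C\eta)\,(2+\kappa)^2\,n^\star.
\]
\item[(b)] With no such condition, Rule B satisfies
$\tau\le C(1+\kappa)^2\big(1+\frac{\log J}{\log(1/\delta)}\big)n^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: validity.} We always have $\hE\le H\|\bar\xi\|$. Since
$n_J\ge C_0H^4\ell/\epsilon_0^2$, Hoeffding's inequality gives $\hE\le\epsilon_0$
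at $n_J$, outside probability $\delta/2$. In particular, $n^\star\le n_J$.

At each earlier check, let $E=\|f^n(G)\|$. Outside probability $\delta/(2J)$, the
conclusions of Lemma~\ref{lem:approx} hold and $(\lambda-1)E\le\max_iD_i$. Here we
use Theorem~\ref{thm:boot}(b) for Rule A and Theorem~\ref{thm:boot}(a) for Rule B.
If~\eqref{eq:rule} also holds, then
\[
\hE\le E+\eta(\hE+\epsilon_0)\le(1+\eta)(1-5\eta)\epsilon_0+2\eta(\hE+\epsilon_0),
\]
so $\hE\le\epsilon_0$. Summing over the $J$ checks and applying
Lemma~\ref{lem:reduce} proves validity.

\emph{Step 2: what the oracle's success implies.} Write $f=f^{n^\star}$ and
$\epsilon_1=(1+3\eta)\epsilon$. When $\|\hQ_{n^\star}-Q^\star\|\le\epsilon$,
Lemma~\ref{lem:reduce} gives $\hE\le2\epsilon$. Lemmas~\ref{lem:reduce}
and~\ref{lem:approx} then give
\begin{equation}\label{eq:oracle}
\PP\big(\|\cR(W^\star+f(G))-Q^\star\|>\epsilon_1\big)\le2\delta.
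\end{equation}
Let $x=\Phi^{-1}(1-4\delta)>0$ and $y=\sqrt{2\log(2Z/\eta)}$. Call
$\bar\epsilon\ge\epsilon$ \emph{admissible} if the closed convex set
$\cK=\{g:\max_zf_z(g)\le\bar\epsilon\}$ has Gaussian measure at least $1-4\delta$.
In that case $\cK$ contains the ball of radius $x$, by Lemma~\ref{lem:dilate}. A
subgradient $\nabla_z$ of $f_z$ at $0$ thus has Euclidean norm at most
$\bar\epsilon/x$, and so
\begin{equation}\label{eq:low}
\PP\big(\min_z\langle\nabla_z,G\rangle<-\bar\epsilon y/x\big)\le\eta/2.
\end{equation}

By~\eqref{eq:oracle} and Lemma~\ref{lem:reduce}, $2\epsilon_1$ is admissible. We
claim that $\epsilon_2=(1+2\kappa y/x)\epsilon_1$ is admissible too. Consider
\[
\cB_1=\{\min_zf_z(G)\ge-2\epsilon_1y/x\},\qquad
\cB_2=\{\max_zf_z(G)>\epsilon_2\}.
\]
By~\eqref{eq:low} with $\bar\epsilon=2\epsilon_1$, we have $\PP(\cB_1)\ge1/2$. On
$\cB_1\cap\cB_2$, some entry of $\cR(W^\star+f(G))-Q^\star$ exceeds $\epsilon_1$.
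Both events are increasing in the independent entries of $G$, so they are
positively correlated by Harris's inequality~\cite{Har}. Hence~\eqref{eq:oracle}
gives $\PP(\cB_2)\le4\delta$, as claimed.

\emph{Step 3: a later sample size.} Fix an admissible $\bar\epsilon$, and set
\[
\chi=\max\Big\{1,\frac{\sqrt{2\log(12m/\eta)}}{x}\Big\},\qquad
\omega=\min\{\chi,y/x\},\qquad
\varrho_0=\frac{(\lambda\chi+\omega)\bar\epsilon}{(1-10\eta)(\lambda-1)\epsilon_0}.
\]
Since $(\lambda-1)\epsilon_0\le\epsilon\le\bar\epsilon$, we have
$\varrho_0\ge\lambda\chi$. Consider the first check $n=\varrho^2n^\star$ with
$\varrho\ge\varrho_0$, if there is one. There, $f^n(g)=f(g/\varrho)$.

By Lemma~\ref{lem:dilate}, the $2m+1$ standard Gaussian tables $-G$ and
$(G\pm cG_i)/\lambda$ all lie in $\chi\cK$, outside probability $\eta/4$. Exclude
also the event in~\eqref{eq:low} and the failure event of Lemma~\ref{lem:approx},
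which has probability $\delta/(4J)\le\eta/4$. By~\eqref{eq:cvx} and the
subgradient inequality,
\[
f^n(G\pm cG_i)\le\lambda\chi\bar\epsilon/\varrho,\qquad
-f^n(G)\le\omega\bar\epsilon/\varrho.
\]
By convexity and~\eqref{eq:cvx} again, $E$ and every $D_i$ are at most
$(\lambda\chi+\omega)\bar\epsilon/\varrho\le(1-10\eta)(\lambda-1)\epsilon_0$.
Lemma~\ref{lem:approx} gives first $\hE\le(\lambda-1)\epsilon_0$, and then
$(1-\eta)\hD_i\le(1-8\eta)(\lambda-1)\epsilon_0$. So~\eqref{eq:rule} holds.
Consecutive grid points have ratio at most $1+2\eta$. Whether or not such a check
exists, we conclude that $\tau\le(1+2\eta)\varrho_0^2n^\star$ with probability at
least $1-\eta$.

\emph{Step 4: the constants.} For (a), take $\bar\epsilon=\epsilon_2$, and note
that $(\lambda-1)\epsilon_0=\epsilon$. As $\delta\to0$, we have
$x^2/(2\log(1/\delta))\to1$. For large $K$, it follows that $\chi\le1+\eta$ and
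$(1+\kappa)y/x\le\eta$. Hence $\varrho_0\le(1+C\eta)(2+\kappa)$.

For (b), take $\bar\epsilon=2\epsilon_1$, so that $\varrho_0\le C(1+\kappa)\chi$.
Since $x^2\ge\log(1/\delta)/C$ and $1/\eta\le2J$, we have
$\chi^2\le C(1+\log J/\log(1/\delta))$.
\end{proof}

The condition in (a) only asks that $\delta$ be polynomially small in $ZJ$. The
ratio in (b) does not depend on $Z$ at all, and is doubly logarithmic in
$H/\epsilon$.

\begin{remark}
The stopping time is observable. For exchangeable tasks as in~\cite{BT}, the
conformal $(1-\delta')$-quantile of past stopping times is therefore a budget
within which a new task stops and is $\epsilon$-accurate, with probability at
least $1-\delta'-\delta$. This pre-certifies the budget without knowing $Q^\star$
for any task.
\end{remark}

\section{Analytical Case Studies}
\subsection{Necessity of the Tripled Variance}\label{sec:examples}
Let $f(g)=p^{-1}\sum_{s\le p}\max\{g_s,0\}$. This is the estimated value of a
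uniformly drawn state with two tied actions, one of them noisy. As $p\to\infty$,
the law of large numbers gives $E\to(2\pi)^{-1/2}$ and
$D_i/E\to\sqrt{1+c^2}-1$. For any $c^2<3$ and any fixed $m$, the coverage
$\PP(E\le D_{[1]})$ thus tends to zero. The ordinary bootstrap reports only
$\sqrt2-1$ times the error. Two independent runs agree in the limit, so their
disagreement detects none of it.

Pairwise confidence intervals err in the other direction. Take $R=0$, one action,
fair-coin rewards, and uniform transitions on at least $H^2$ states. Then
$F(u)=u+\beta H\operatorname{avg}(u)\mathbf 1$. By Lemma~\ref{lem:approx} and
Theorem~\ref{thm:stop}(b), Rule B stops after
$\widetilde O(\epsilon^{-2}+H^2\epsilon^{-1})$ observations per pair. A rule that
propagates one interval per pair must allow all rewards to be wrong by order
$n^{-1/2}$ in the same direction. It therefore needs order $H^2\epsilon^{-2}$.

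\subsection{Optimality of the Price}
\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $\kappa\ge0$, $\eta\in(0,1/20]$, and $K\ge1$. There are
$\mathcal S,\mathcal A,\gamma,R,\epsilon,\delta$, with
$\gamma R/(1-\gamma)=\kappa$ and $\log(1/\delta)\ge K\log(ZJ)$, such that every
$(\epsilon,\delta)$-valid rule satisfies, on some MDP,
\[
\PP\big(\tau\ge(1-3\eta)(2+\kappa)^2n^\star\big)\ge1-\eta.
\]
\end{theorem}
\begin{proof}
Let $\lambda=2+\kappa$, $S=\lceil8K/\eta\rceil$, and $H=24S\sqrt K/\eta$. These
values of $H$ and $\kappa$ are realized by $\beta=1-1/H$,
$\gamma=1-1/((1+\kappa)H)$, and $R=1-\beta/\gamma$. We let the number of actions
$A$ tend to infinity, and set
\[
\theta=\frac1{\log A},\qquad\bar n=\frac{\log A}{2\theta^2},\qquad
\epsilon=(1+\kappa)H\theta,\qquad\delta=A^{-2K}.
\]
For large $A$, we have $\epsilon\le1$, $\log(1/\delta)\ge K\log(ZJ)$, and
$n_0=O(\log^2A)=o(\bar n)$.

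The MDP has $S$ states on a cycle, and every action moves to the next one. It has
one further absorbing state with deterministic reward $1/2+\theta$. In the
\emph{null} MDP, all rewards on the cycle are fair coins. In a \emph{planted} MDP,
one action at each cycle state is instead a coin of mean $1/2+\theta$. Let
$1/2+M_s$ be the largest empirical mean reward at the cycle state $s$. Then
\begin{equation}\label{eq:cycle}
V_{\hW_n}(s)=H/2+\sum_{j\ge0}\beta^jM_{s+j}.
\end{equation}

\emph{Step 1: the null MDP forbids early stopping.} Let $\cB$ be the event that
$M_s>\theta$ for all $s$ and all $n\le(1-\eta)\bar n$. Fix such an $n$, and put
$k=\lfloor n(1/2+\theta)\rfloor+1$ and $u=k/n-1/2\le\theta+1/n$. The relative
entropy of a coin of mean $1/2+u$ from a fair coin is at most $2u^2+Cu^4$. Since
$n\theta^4\le1$, a fair coin shows exactly $k$ heads with probability at least
\[
\frac{\exp(-n(2u^2+Cu^4))}{n+1}\ge\frac{A^{-(1-\eta)}}{C\bar n}.
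\]
Each cycle state has at least $A-1$ fair coins. So in all our MDPs, for large $A$,
\[
\PP(\cB^c)\le S\bar n\exp\big(-A^\eta/(C\bar n)\big)\le\delta/4.
\]
On $\cB$, the absorbing state attains $\min V_{\hW_n}=H(1/2+\theta)$. In the null
MDP, $W^\star=H/2$ on the cycle. By~\eqref{eq:cycle}, the error of $\hQ_n$ at an
empirically best action then exceeds $H\theta+\kappa H\theta=\epsilon$. Validity
forces $\PP_{\rm null}(\tau\le(1-\eta)\bar n)\le2\delta$.

\emph{Step 2: planting is undetectable.} Let $\Lambda$ be the likelihood ratio of
$\lfloor(1-\eta)\bar n\rfloor$ biased tosses against fair ones. Under the biased
law, $\log\Lambda$ has mean at most $(1-\eta)\log A+O(1)$ and variance
$O(\log A)$. By Chebyshev's inequality, the truncation
$\Lambda\mathbf 1\{\Lambda\le A^{1-\eta/2}\}$ has mean $1-o(1)$ under the fair law.
Its variance under that law is at most $A^{1-\eta/2}$. The average of $A$
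independent copies of $\Lambda$ therefore tends to $1$ in $L^1$.

This average is the likelihood ratio for one state with a uniformly planted
action. Since $S$ is fixed, the data up to $(1-\eta)\bar n$ under the uniform
mixture of planted MDPs are within $o(1)$ of the null in total variation. By
Step 1, some planted MDP has $\PP(\tau\le(1-\eta)\bar n)\le2\delta+o(1)\le\eta$.

\emph{Step 3: the oracle stops early on every planted MDP.} Let
$n=\lceil(1+\eta)\bar n/\lambda^2\rceil$, which lies in $[n_0,(1-\eta)\bar n]$. All
states now have $V_{W^\star}=H(1/2+\theta)$. On $\cB$, the minimum value is thus
estimated exactly, and $\hQ_n-Q^\star=\hW_n-W^\star$. This difference is zero at
the absorbing state.

By Hoeffding's inequality, all empirical mean rewards are within
$b=2\lambda\sqrt K\theta$ of their means, outside probability $\delta/4$. In
particular, $|M_s-\theta|\le b$. On the cycle,
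\[
(\hW_n-W^\star)(s,a)=(\hat r-\bar r)(s,a)
+\sum_{j=1}^S\frac{\beta^j}{1-\beta^S}(M_{s+j}-\theta).
\]
These $S$ weights sum to $H-1$ and differ from one another by at most $1$, so each
is within $2$ of $H/S$. Let $\overline M=S^{-1}\sum_sM_s$. Every entry on the cycle
is then within $3Sb=H\lambda\theta\eta/4$ of $H(\overline M-\theta)$.

On $\cB$ we have $\overline M>\theta$. For an upper bound, take
$h=2\log A/(\lambda\theta)$. Hoeffding's lemma and $\lambda\ge2$ give
\[
\EE\exp(hM_s)\le\big(A+\exp(h\theta)\big)\exp\big(h^2/(8n)\big)
\le2A^{1+1/(1+\eta)}.
\]
The $M_s$ are independent. By Chernoff's bound, outside probability $\delta/4$,
\[
\overline M\le\frac{\lambda\theta}2
\Big(1+\frac1{1+\eta}+\frac{2K}S+o(1)\Big)\le\lambda\theta(1-\eta/4).
\]
Since $\epsilon=(\lambda-1)H\theta$, we get
$0\le H(\overline M-\theta)\le\epsilon-H\lambda\theta\eta/4$. Therefore
$\|\hQ_n-Q^\star\|\le\epsilon$ with probability at least $1-\delta$, and
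$n^\star\le n$. Finally, $(1-\eta)\bar n\ge(1-3\eta)\lambda^2n$ for large $A$, and
Step 2 completes the proof.
\end{proof}

\section{Conclusion}
This paper shows that the error of robust RL can be certified from the Bellman
residuals of a single task, with no ground truth and no gap assumption. For
stopping the empirical robust Bellman solution at high confidence,
Theorems~\ref{thm:stop} and~\ref{thm:lower} identify the price of certification
as $(2+\frac{\gamma R}{1-\gamma})^2$ times the oracle's samples. Both theorems,
and the trajectory-wise bound, also apply to ordinary MDPs by taking $R=0$. We do
not claim that the factor nine for online Q-learning is optimal, and the universal
constants in $\rho$ and $n_0$ have not been computed. The reruns use no new
samples, but their number is at least of order $1/\delta$, and reducing this
computation remains open.

\end{document}
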